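# Continual Finite-sum Minimization: Tight Bounds for Smooth Losses and Costly Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continual finite-sum minimization asks for an accurate regularized empirical risk minimizer after each of $n$ data arrivals. Newton and higher-order Taylor updates are natural substitutes for refitting, but their derivatives are expensive and go stale as the minimizer moves. We determine how much such updates can save for strongly convex objectives with an arbitrary convex regularizer and losses with $p$ Lipschitz derivatives. Let $b_k$ be the cost of obtaining a $k$-th derivative, directly or by finite differences, let $a$ be the budget per arrival, and let $\Phi=\prod_{k\le p}\min\{1,b_k/a\}$. For budgets between a constant and a constant fraction of $n$, (i) we give a deterministic algorithm with optimization error $O(\Phi^2)$ and a randomized algorithm with error $O(\Phi^2/n)$; (ii) we prove matching lower bounds for all algorithms, all derivative prices, and all dimensions $d>p$; and (iii) we deduce that error $\epsilon$ costs $\Theta(n\min_{k\le p}d^{(k-1)/2}(n\epsilon)^{-1/(2k)})$ gradient evaluations.

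## 1 Introduction

A model trained on a growing dataset should fit all of the data seen so far, and it should be cheap to keep current. Mavrothalassitis et al. (2024) formalized this task as *continual finite-sum minimization*. For strongly convex losses with Lipschitz gradients, their method maintains error $\epsilon$ over $n$ arrivals using $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ gradient evaluations.

Many losses, including the logistic loss, are much smoother than this analysis assumes. Work on approximate cross-validation and unlearning exploits that smoothness by replacing a refit with the minimizer of a Taylor model (Giordano et al., 2019; Wilson et al., 2020; Sekhari et al., 2021). A Taylor model is accurate only near its expansion point, however, and rebuilding one of order $p$ from gradients takes about $d^{p-1}$ evaluations per loss in dimension $d$. This raises two questions that, to our knowledge, have remained open. How much does higher-order smoothness reduce the cost of maintaining a minimizer once derivatives must be paid for? How should a budget be divided among derivatives of different orders?

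We answer both questions up to constant factors.

- We give an algorithm based on *lazy Taylor models*. It spends comparable amounts on each affordable derivative order and refreshes each order on its own schedule. Its distance from the minimizer is controlled by the product of the refresh intervals. Randomization reduces the objective error by a further factor of $n$.
- We prove *matching lower bounds*. They place no restriction on where an algorithm queries or how it uses the answers, and they are tight in $n$, $d$, the accuracy, and the derivative prices simultaneously.
- We identify the *effective price of smoothness*. Using $k$ derivatives costs the geometric mean of their prices. With gradients alone this is $d^{(k-1)/2}$, the square root of the cost of a full Taylor model.

**Notation.** Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\mathcal B(z,\rho)$ is a closed ball. For a tensor, $\|T\|$ is the supremum of $T[x^1,\dots,x^k]$ over unit vectors, and $\mathrm{Lip}$ denotes a Lipschitz constant in these norms. Constants in $O,\Theta,\lesssim,\asymp$ depend only on the parameters $p$ and $L$ of Assump. 2. In particular, they never depend on $d$.

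## 2 Continual Regularized Empirical Risk Minimization

Losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ arrive one at a time. At stage $i$, an algorithm may query $f_1,\dots,f_i$ and must then output an approximate minimizer $x_i$ of
$$F_i(x)=\frac1i\sum_{j=1}^i f_j(x)+\psi(x).$$
The regularizer $\psi$ is a known proper closed convex function, such as an $\ell_1$ penalty or the indicator of a constraint set. The *error* of the algorithm is $\max_{i\in[n]}\mathbb E[F_i(x_i)-\min F_i]$.

A *query of order* $q\in[p]$ returns $f_j(x),\nabla f_j(x),\dots,\nabla^qf_j(x)$ for one loss and any one point $x\in\mathbb R^d$. It has price $c_q\in[1,\infty]$, with $c_1=1$. Setting $c_2=\dots=c_p=\infty$ gives the usual gradient oracle. An algorithm has *budget* $a$ if its queries cost at most $an$ in total, whatever answers it receives. It knows the problem parameters, and computation between queries is free.

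A $k$-th derivative can be bought directly or assembled from finite differences of a lower derivative. Its effective price is therefore
$$b_k=\min_{q\in[p]}c_q\,d^{(k-q)_+},\qquad 1=b_1\le b_2\le\dots\le b_p .$$
Our bounds are expressed through
$$\Phi(a)=\prod_{k=1}^p\min\Big\{1,\frac{b_k}{a}\Big\}.$$
Since $b_1=1$,
$$\tau^{-p}\,\Phi(a)\le\Phi(\tau a)\le\tau^{-1}\Phi(a)\qquad\text{for all }a,\tau\ge1. \tag{1}$$
We write $B_k$ for the largest power of two not exceeding $b_k$. Thus $B_1=1$ and $B_k$ divides $B_{k+1}$.

## 3 Tracking the Minimizer

### 3.1 Surrogate Comparison

Our algorithms minimize surrogates that replace the loss by a polynomial and keep the regularizer exact. Wilson et al. (2020) analyze such surrogates by comparing the optimizers of two objectives whose difference is smooth, which requires no smoothness of $\psi$. We need a function-value version of their argument that allows an inexact gradient correction. Write $\Delta_F(x)=F(x)-\min F$.

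**Lemma 1 (Surrogate step).** *Let $F=f+\psi$ be 1-strongly convex, with $f$ differentiable and with minimizer in a closed convex set $\mathcal K$. Let $\nabla r$ be $\theta$-Lipschitz on $\mathcal K$. For $y\in\mathcal K\cap\operatorname{dom}\psi$ and $g\in\mathbb R^d$, define*
$$y^+=\operatorname*{argmin}_{x\in\mathcal K}\ (f-r)(x)+\langle g,x\rangle+\tfrac\theta2\|x-y\|^2+\psi(x). \tag{2}$$
*Then, with $\lambda=8\theta^2/(1+8\theta^2)$,*
$$\Delta_F(y^+)\le\lambda\,\Delta_F(y)+\|g-\nabla r(y)\|^2 .$$

Here $f-r$ is a known model and $r$ is its unknown residual. The choice $r=f$, $g=\nabla f(y)$, $\mathcal K=\mathbb R^d$ is an ordinary proximal gradient step.

The next lemma controls the effect of new data. Its first claim is a special case of Wilson et al. (2020, Lem. 1).

**Lemma 2 (Drift).** *Let $F,F'$ be closed and 1-strongly convex with a common domain, on which $F'-F$ is $\eta$-Lipschitz. Their minimizers are at most $\eta$ apart, and $\sqrt{\Delta_{F'}}\le\sqrt{\Delta_F}+\eta$.*

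Both lemmas are proved in App. A.

### 3.2 Accuracy Guarantees

**Theorem 3 (Tracking error).** *There is a constant $C=C(p,L)$ such that, for all $n$, $d$, prices, and $a\ge C$, the following hold under Assumps. 1 and 2 below.*

1. *A deterministic algorithm with budget $a$ has error at most $C\,\Phi(a)^2$.*
2. *A randomized algorithm with budget $a$ has error at most $C\,\Phi(a)^2/n$.*

*Both guarantees allow each loss to be chosen after the earlier outputs have been observed.*

App. C contains the algorithms and the proof. The assumptions are as follows.

**Assumption 1 (Curvature).** Each $F_i$ is 1-strongly convex.

**Assumption 2 (Smoothness).** For an integer $p\ge1$ and a constant $L\ge4$, each $f_j$ satisfies $\mathrm{Lip}(\nabla^kf_j)\le L$ on $\mathbb R^d$ for all $k\in[p]$, and $\|\nabla f_j\|\le L$ on $\operatorname{dom}\psi$.

Any other positive curvature can be rescaled to 1. It may come from the losses or the regularizer, and the individual losses need not be convex.

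### 3.3 Lazy Taylor Models

Over a doubling of the dataset, the minimizer travels a distance $O(1)$. We divide this path into $S$ steps and refresh the $k$-th derivative of each loss every $B_k$ steps. That derivative is then stale over a distance of order $B_k/S$. The following lemma, proved in App. B, shows that these distances multiply.

**Lemma 4 (Lazy Taylor models).** *Let $S$ be a power of two and $\rho=(2L+2)/S$. Suppose $f$ satisfies Assump. 2 and $z_0,\dots,z_{S-1}$ satisfy $\|z_{t+1}-z_t\|\le\rho$. At total cost $O(S)$, one can compute polynomials $P_0,\dots,P_{S-1}$ such that*
$$\|\nabla(f-P_t)\|\lesssim\Phi(S)\quad\text{and}\quad\mathrm{Lip}\big(\nabla(f-P_t)\big)\lesssim S\,\Phi(S)\qquad\text{on }\mathcal B(z_t,\rho).$$
*Computing $P_t$ requires only $z_0,\dots,z_t$ and queries to $f$.*

Reusing a derivative over several iterations goes back to Shamanskii (1967). For a fixed objective, Doikov et al. (2023) save a factor of $\sqrt d$ by refreshing a Hessian every $d$ iterations, and Doikov and Grapiglia (2025) lazily approximate a $p$-th derivative using derivatives of order $p-1$. Lemma 4 nests such schedules across all orders.

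### 3.4 Randomized Correction

The deterministic algorithm ignores the residuals $f_j-P_{j,t}$. The randomized algorithm estimates their average gradient with the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018). On a dataset of size about $m$, it divides each step into $\sqrt m$ substeps and samples $O(\sqrt m)$ residuals in each. This costs a constant number of passes per step and reduces the squared gradient error by a factor of $m$. A related combination of smooth approximation and sampling is optimal for parametric integration (Heinrich and Sindambiwe, 1999).

The argument also covers deletions and sliding windows; see Prop. 7.

## 4 Lower Bounds

An algorithm could try to improve on Lemma 4 by learning derivatives only along the directions that the minimizer visits, as quasi-Newton methods do. In the worst case this gains at most a constant factor.

**Theorem 5 (Optimality).** *There is a constant $c=c(p)>0$ such that, for all $d>p$, all prices, and $1\le a\le cn$, the following hold.*

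1. *Every deterministic algorithm with budget $a$ has error at least $c\,\Phi(a)^2$ on some instance.*
2. *Every randomized algorithm with budget $a$ has error at least $c\,\Phi(a)^2/n$ on some instance.*

*The instances satisfy Assumps. 1 and 2 and are fixed in advance. Each loss is 1-strongly convex, and $\psi$ is the indicator of the unit ball.*

The proof, in App. D, hides tensors in the first half of the losses. The second half steers the minimizer along a path that oscillates at several scales, changing direction at scale $k$ every $B_k$ steps. Each change selects a random slice of the current tensor. Learning all possible slices in advance is about as expensive as learning each one after it is selected, so an algorithm with a small budget knows few of the entries it needs. The effect of those entries on the minimizer is proportional to the product of the scales, which is $\Phi(a)$.

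Disjoint bumps and truncated Gaussian priors are standard tools in information-based complexity (Novak, 1988; Heinrich, 1992). The multiscale path and its analysis in Lemma 8 supply the dependence on dimension and prices. That analysis uses only the number of local linear measurements in an answer. Hence Thm. 5 also holds when Hessian-vector products are available at the price of a gradient.

Mavrothalassitis et al. (2024, Thm. 3) exclude rates $O(n\epsilon^{-\alpha})$ with $\alpha<1/4$ for first-order methods whose iterates obey a span condition. Thm. 5 has no such condition. This matters here because finite differences leave the span of past gradients. Wu et al. (2026) give tight higher-order bounds for finding a stationary point of one nonconvex finite sum, with all $p$ derivatives supplied by the oracle.

## 5 The Cost of a Target Accuracy

Inverting Thms. 3 and 5 gives the following result, proved in App. E.

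**Corollary 6 (Query complexity).** *Let $\delta=\sqrt\epsilon$ for deterministic algorithms and $\delta=\sqrt{n\epsilon}$ for randomized algorithms, and set*
$$A=\min_{k\in[p]}\Big(\frac{b_1b_2\cdots b_k}{\delta}\Big)^{1/k}.$$
*There is a constant $C=C(p,L)$ such that, if $d>p$ and $C\le A\le n/C$, the least total cost that guarantees error $\epsilon$ is $\Theta(nA)$.*

For randomized algorithms, three cases are:

| Available queries | Optimal total cost |
|---|---|
| Gradients only | $n\min_{k\le p}\ d^{(k-1)/2}\,(n\epsilon)^{-1/(2k)}$ |
| Hessians at price $c_2\le d$, with $p=2$ | $\min\{n^{1/2}\epsilon^{-1/2},\ c_2^{1/2}n^{3/4}\epsilon^{-1/4}\}$ |
| Orders up to $q$ only, at unit price | $n\min_{q\le k\le p}\ d^{(k-q)(k-q+1)/(2k)}\,(n\epsilon)^{-1/(2k)}$ |

**Comparison with earlier rates.** Take $\epsilon=n^{-2}$, the scale of the error caused by ignoring one datapoint. The method of Mavrothalassitis et al. (2024) uses $\tilde O(n^{5/3})$ gradients. The optimal number is of the order of the smallest of the first $p$ terms of
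$$n^{3/2},\qquad d^{1/2}n^{5/4},\qquad d\,n^{7/6},\qquad d^{3/2}n^{9/8},\qquad\dots$$
Path-following methods also benefit from smoothness (Liu and Grigas, 2023; Dong et al., 2024), but they assume a family of objectives that is known in advance and varies smoothly with a parameter. Here the path is revealed online and is only Lipschitz.

**When smoothness helps.** A Lipschitz $k$-th derivative improves the rate exactly when the budget per arrival exceeds $b_k$ by more than a constant factor. With at most $d$ gradients per arrival, for example, no smoothness beyond a Lipschitz gradient changes the worst-case rate.

**Scope.** We do not optimize the dependence on $p$ or on $L$, which includes the condition number. We count queries in exact arithmetic and do not charge for storing or minimizing the polynomial models. The lower bounds stop at budgets of order $n$, where every arrival can pay for a full pass over the data.

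## A Proof of Lemmas 1 and 2: Surrogate step and drift

**Lemma 1.** The objective in (2) is $F+H$, where $H=-r+\langle g,\cdot\rangle+\frac\theta2\|\cdot-y\|^2$ is convex on $\mathcal K$. With $\xi=g-\nabla r(y)$, we have $\|\nabla H(x)\|\le\|\xi\|+2\theta\|x-y\|$ on $\mathcal K$. For $x\in\mathcal K$, strong convexity of $F+H$ and convexity of $H$ give
$$
\begin{aligned}
F(y^+)-F(x)&\le H(x)-H(y^+)-\tfrac12\|x-y^+\|^2\\
&\le\langle\nabla H(x),x-y^+\rangle-\tfrac12\|x-y^+\|^2\\
&\le\tfrac12\|\nabla H(x)\|^2\le\|\xi\|^2+4\theta^2\|x-y\|^2 .
\end{aligned}
$$
Let $x^*$ minimize $F$ and take $x=\lambda y+(1-\lambda)x^*$. Then
$$\Delta_F(x)\le\lambda\Delta_F(y)-\tfrac12\lambda(1-\lambda)\|y-x^*\|^2,\qquad\|x-y\|^2=(1-\lambda)^2\|y-x^*\|^2 .$$
The distance terms cancel because $8\theta^2(1-\lambda)=\lambda$. ∎

**Lemma 2.** Let $x^*,x'$ minimize $F,F'$. Adding the two quadratic growth inequalities gives
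$$\|x^*-x'\|^2\le(F'-F)(x^*)-(F'-F)(x')\le\eta\|x^*-x'\|.$$
For $x$ in the domain, it follows that
$$\Delta_{F'}(x)\le F(x)-F(x')+\eta\|x-x'\|\le\Delta_F(x)+\eta\big(\sqrt{2\Delta_F(x)}+\eta\big)\le\big(\sqrt{\Delta_F(x)}+\eta\big)^2 .\qquad∎$$

## B Proof of Lemma 4: Lazy Taylor models

Let $h=1/S$ and $J=\max\{k\in[p]:B_k\le S\}$, so that $\Phi(S)\asymp\prod_{k\le J}(B_kh)$.

**Queries.** Whenever $k\le J$ and $B_k$ divides $t$, compute a symmetric tensor $A_{t,k}$ with $\|A_{t,k}-\nabla^kf(z_t)\|\le h^p$. To do so, let $q$ attain the minimum defining $b_k$. If $q\ge k$, one query suffices. Otherwise, take $(k-q)$-fold forward difference quotients of $\nabla^qf$ along all tuples of coordinate directions, using at most $(2d)^{k-q}$ queries.

With increment $\tau$, each quotient is an average of an entry of $\nabla^kf$ over points within $p\tau$ of $z_t$, so its error is at most $Lp\tau$. A small enough $\tau$, followed by symmetrization, gives the required accuracy. Each $A_{t,k}$ costs $O(b_k)$ and is needed for $S/B_k$ values of $t$. The total cost is $O(S)$.

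**Models.** Starting from $P_{-1}=0$, set
$$P_t(x)=P_{t-1}(x)+\sum_{k\le J:\ B_k\mid t}\frac1{k!}\big(A_{t,k}-\nabla^kP_{t-1}(z_t)\big)[x-z_t]^{\otimes k}.$$

**Accuracy.** Fix $t$, and let $r=f-P_t$ and $t_k=B_k\lfloor t/B_k\rfloor$. No integer in $(t_k,t]$ is divisible by any $B_l$ with $l\ge k$, so all corrections after step $t_k$ have degree less than $k$. Hence
$$\|\nabla^kr(z_{t_k})\|\le h^p\qquad(k\le J).$$
The balls $\mathcal K_k=\mathcal B(z_t,B_k\rho)$ are nested, and $z_{t_k}\in\mathcal K_k$. Let $M_k$ be the Lipschitz constant of $\nabla^kr$ on $\mathcal K_k$, and let $U_k=\sup_{\mathcal K_k}\|\nabla^kr\|$. Since $P_t$ has degree at most $J$,
$$M_J\le L,\qquad U_k\le h^p+2B_k\rho M_k,\qquad M_{k-1}\le U_k\quad(k\ge2).$$
Downward induction gives $U_k\lesssim\prod_{l=k}^J(B_lh)$, because each such product is at least $h^p$. Thus $U_1\lesssim\Phi(S)$ and $M_1\lesssim\prod_{l=2}^J(B_lh)\asymp S\Phi(S)$. ∎

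## C Proof of Theorem 3: Tracking error

We first analyze a *phase*: a sequence of index sets $I_0,\dots,I_m$ with sizes in $[m,2m]$, each obtained from the previous one by an insertion or a deletion. Any loss that has appeared may be queried. We assume that the losses satisfy Assump. 2 and that the regularized average over each $I_l$ is 1-strongly convex.

Let $w(l/m)$ be the uniform distribution on $I_l$, and interpolate linearly to define $w(s)$ for $s\in[0,1]$. Then $\|w(s)-w(s')\|_1\le2|s-s'|$. The objective
$$F^s=\sum_jw_j(s)f_j+\psi$$
is 1-strongly convex. Write $x^*(s)$ for its minimizer and $\Delta_s=\Delta_{F^s}$. Lemma 2 applies to $F^s,F^{s'}$ with $\eta=2L|s-s'|$.

When update $l$ arrives, the algorithm advances a clock from $(l-1)/m$ to $l/m$ and outputs a point $x(l/m)$. All weights up to the current clock time are then known.

**Proposition 7 (One phase).** *Let $S$ be a power of two and $h=1/S$. Suppose a point $z$ with $\Delta_0(z)\le h^2/2$ is given. At cost $O(mS)$, one can obtain a point $z'$ with $\Delta_1(z')\le h^2/2$ and guarantee either of the following for all $s\in(0,1]$.*

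1. *Deterministically, $\Delta_s(x(s))\lesssim\Phi(S)^2$.*
2. *$\mathbb E\Delta_s(x(s))\le\epsilon$, provided that $\epsilon\ge C_0\Phi(S)^2/m$ for a suitable constant $C_0$ and that a point $y$ with $\mathbb E\Delta_0(y)\le\epsilon$ is also given.*

Throughout the proof, write $\Phi=\Phi(S)$.

### C.1 Anchors and models

We maintain anchors $z_t$ with $\Delta_{th}(z_t)\le h^2/2$, starting from $z_0=z$. Lemma 2 gives $\Delta_{(t+1)h}(z_t)\lesssim h^2$. By Lemma 1 with $\theta=L$, a constant number of exact proximal gradient steps on $F^{(t+1)h}$ produce a valid $z_{t+1}$. The anchors cost $O(mS)$ in total, and we take $z'=z_S$.

Since $\|z_t-x^*(th)\|\le h$, we have $\|z_{t+1}-z_t\|\le\rho=(2L+2)h$. Moreover, $\mathcal K_t=\mathcal B(z_t,\rho)$ contains $x^*(s)$ for all $s\in[th,(t+1)h]$.

Apply Lemma 4 along the anchors to each of the at most $3m$ losses in the phase. For a loss that arrives late, perform its earlier model updates on arrival. This also costs $O(mS)$.

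Fix a step $t$, and write $r_j=f_j-P_{j,t}$ and $\bar r_s=\sum_jw_j(s)r_j$. On $\mathcal K_t$, each $r_j$ and $\bar r_s$ has a gradient that is bounded by $O(\Phi)$ and is $\theta$-Lipschitz, for a known $\theta\asymp S\Phi\le1$. Consequently, the factor $\lambda$ in Lemma 1 satisfies
$$1-\sqrt\lambda\gtrsim1\qquad\text{and}\qquad\sqrt\lambda\,h\lesssim\Phi. \tag{3}$$
Let $\mathrm{Step}_s(y,g)$ denote (2) with $F=F^s$, $r=\bar r_s$, and $\mathcal K=\mathcal K_t$. It involves only the known polynomials and $\psi$, so it needs no further queries.

### C.2 Deterministic outputs

For $s\in(th,(t+1)h]$, let $x(s)=\mathrm{Step}_s(z_t,0)$. Lemmas 1 and 2 and (3) give $\Delta_s(x(s))\lesssim\lambda h^2+\Phi^2\lesssim\Phi^2$.

### C.3 Randomized outputs

Suppose step $t$ begins with a point $y$ satisfying $\mathbb E\Delta_{th}(y)\le\epsilon$. Set $y_0=y$ if $y\in\mathcal K_t$, and $y_0=z_t$ otherwise. In the second case $\|y-x^*(th)\|\ge h$, so $\Delta_{th}(y)\ge h^2/2\ge\Delta_{th}(z_t)$. Hence $\mathbb E\Delta_{th}(y_0)\le\epsilon$.

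Let $M=\lceil\sqrt m\rceil$ and $s_u=th+uh/M$ for $0\le u\le M$. Compute $g_0=\nabla\bar r_{s_0}(y_0)$ exactly. For $u<M$, define
$$x(s)=\mathrm{Step}_s(y_u,g_u)\quad\text{for }s\in(s_u,s_{u+1}],\qquad y_{u+1}=x(s_{u+1}).$$
The increment $\nabla\bar r_{s_{u+1}}(y_{u+1})-\nabla\bar r_{s_u}(y_u)$ equals
$$\sum_jw_j(s_u)\big[\nabla r_j(y_{u+1})-\nabla r_j(y_u)\big]+\sum_j\big[w_j(s_{u+1})-w_j(s_u)\big]\nabla r_j(y_{u+1}). \tag{4}$$

A sum $\sum_jv_j\xi_j$ with known scalars $v_j$ can be estimated without bias by drawing $j$ with probability $|v_j|/\|v\|_1$ and returning $\|v\|_1\operatorname{sign}(v_j)\xi_j$. The variance is at most $\|v\|_1^2\max_j\|\xi_j\|^2$. Estimate each sum in (4) by averaging $\kappa M$ fresh draws, where $\kappa$ is a constant integer chosen below. Add both estimates to $g_u$ to obtain $g_{u+1}$. The whole step costs $O(m+\kappa M^2)=O(m)$.

We prove the error bound by induction on $u$. Suppose $\mathbb E\Delta_{s_v}(y_v)\le\epsilon$ for all $v\le u$. Strong convexity and Lemma 2 give $\mathbb E\|y_{v+1}-y_v\|^2\lesssim\epsilon+h^2/M^2$ for $v<u$.

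The errors $\zeta_u=g_u-\nabla\bar r_{s_u}(y_u)$ form a martingale with $\zeta_0=0$. This remains true for adaptively chosen updates, because all terms of (4) are determined before the draws are made. Taking $C_0\ge1$, so that $\Phi^2/M^2\le\epsilon$, we obtain
$$\mathbb E\|\zeta_u\|^2\lesssim M\cdot\frac1{\kappa M}\Big[\theta^2\Big(\epsilon+\frac{h^2}{M^2}\Big)+\frac{h^2\Phi^2}{M^2}\Big]\lesssim\frac\epsilon\kappa .$$

For $s\in(s_u,s_{u+1}]$, we also have $\|g_u-\nabla\bar r_s(y_u)\|\le\|\zeta_u\|+O(h\Phi/M)$. Lemmas 1 and 2, Minkowski's inequality, and (3) now yield
$$
\begin{aligned}
\sqrt{\mathbb E\Delta_s(x(s))}&\le\sqrt\lambda\Big(\sqrt\epsilon+\frac{2Lh}M\Big)+O\Big(\sqrt{\epsilon/\kappa}+\frac{h\Phi}M\Big)\\
&\le\Big(\sqrt\lambda+O\big(\kappa^{-1/2}+C_0^{-1/2}\big)\Big)\sqrt\epsilon .
\end{aligned}
$$
The implied constants do not depend on $\kappa$ or $C_0$. By (3), the right side is at most $\sqrt\epsilon$ when both are large enough. This completes the induction, and $y_M$ starts the next step. Prop. 7 follows. ∎

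### C.4 Combining the phases

Let $a'=a/C_1\ge1$ for a large constant $C_1$. For each power of two $m<n$, treat stages $m,\dots,2m$ as a phase, stopping the last phase at stage $n$. Let $S_m$ be the smallest power of two that is at least $a'\sqrt{n/m}$. By (1),
$$\Phi(S_m)^2\le\frac mn\,\Phi(a')^2 .$$
Thus $\epsilon=C_0\Phi(a')^2/n$ is admissible in every phase. Since $S_m$ is nonincreasing, the final anchor of one phase is a valid initial anchor for the next.

To initialize, let $x_0$ minimize $\psi$. A minimizer exists because $\psi=F_1-f_1$ is coercive on its domain. We have $\Delta_{F_1}(x_0)\le L\sqrt{2\Delta_{F_1}(x_0)}$, so $\Delta_{F_1}(x_0)\le2L^2$. By Lemma 1, $O(\log(2a'n))$ proximal gradient steps reduce this gap below $\min\{\epsilon,1/(2S_1^2)\}$. The result serves as $x_1$, $z$, and $y$.

The total cost is $O(\log(2a'n)+\sum_mmS_m)=O(a'n)$, which is at most $an$ for large $C_1$. Finally, $\Phi(a')\le C_1^p\Phi(a)$ by (1). ∎

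## D Proof of Theorem 5: Optimality

In this appendix, constants depend only on $p$.

### D.1 The hard instances

**Parameters.** Let $D=\lfloor(d-1)/p\rfloor$, so that $D\ge1$ and $d\le2pD$. Let $K=(p+1)(2p)^p$, and let $S$ be the power of two in $[96pKa,192pKa)$. Set $N=\lfloor n/2\rfloor$ and $m=\lfloor N/S\rfloor$. If $c$ is small enough, then $m\ge1$, $N\ge n/3$, and $n/m\le6S$.

Let $J$ be the smallest $k\in[p]$ with $B_k\ge S$, or $J=p$ if there is none. Define
$$W=\min\{B_J,S\},\qquad h=\frac1{216pS},\qquad R=8pWh=\frac W{27S}.$$
Each of $B_1,\dots,B_{J-1},W,S$ divides the next. By (1),
$$R\prod_{k<J}(B_kh)\asymp\Phi(S)\asymp\Phi(a). \tag{5}$$
Split the coordinates as $x=(x^0,x^1,\dots,x^J,x^{\rm rest})$, with $x^0\in\mathbb R$ and $x^1,\dots,x^J\in\mathbb R^D$.

**The first $N$ losses.** Fix a smooth radial function $\chi$, with a profile independent of $d$, that equals 1 on $\mathcal B(0,3/4)$ and vanishes outside $\mathcal B(0,7/8)$. For $0\le\nu<S/W$, let $o_\nu=((2\nu+1)R,0,\dots,0)$. Given tensors $T_{j,\nu}\in(\mathbb R^D)^{\otimes J}$ with $\|T_{j,\nu}\|\le1$ and a small constant $\gamma>0$, set
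$$f_j(x)=\|x\|^2+\varphi_j(x),\qquad\varphi_j(x)=\gamma R\sum_\nu\chi\Big(\frac{x-o_\nu}R\Big)\,T_{j,\nu}[x^1,\dots,x^J]\qquad(j\le N).$$
The summands have disjoint supports. By the product rule and homogeneity of the multilinear form, $\|\nabla^k\varphi_j\|\lesssim\gamma R^{J+1-k}$ for $k\le p+1$. Either $J=p$ and $R\le1$, or $R=1/27$. In both cases,
$$\|\nabla^k\varphi_j\|\le\vartheta\qquad(1\le k\le p+1),$$
where $\vartheta=O(\gamma)$. We take $\gamma$ small enough that $\vartheta\le1/2$, and reduce it once more in App. D.5.

**The path.** For each $k<J$, divide the steps $t=0,\dots,S-1$ into consecutive *level-$k$ blocks* of length $B_k$. Assign an independent uniform index in $[D]$ to every block at every level. Let $\omega_k(t)$ be the index of the level-$k$ block containing $t$, and write $\omega(t)=(\omega_1(t),\dots,\omega_{J-1}(t))$. With $e_1,\dots,e_D$ the standard basis, define
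$$\alpha_k(t)=h\min\{(t\bmod B_k)+1,\ B_k-(t\bmod B_k)\},$$
$$v_t^0=16ph\,(t+\tfrac12),\qquad v_t^k=\alpha_k(t)\,e_{\omega_k(t)}\quad(1\le k<J).$$
All other coordinates of $v_t$ are zero, and $v_{-1}=0$.

Each $v_t^k$ moves by at most $2h$ per step, since $\alpha_k=h$ at both ends of a block. Hence $\|v_t-v_{t-1}\|\le18ph=1/(12S)$ and $\|v_t\|\le1/12$.

**The remaining losses.** Let $i_t=N+(t+1)m$. *Step $t$* consists of stages $i_{t-1}+1,\dots,i_t$, each of which receives the loss
$$\|x\|^2-\langle\beta_t,x\rangle,\qquad\beta_t=\frac2m\,(i_tv_t-i_{t-1}v_{t-1}).$$
We have $\|\beta_t\|\le2\|v_t\|+2(n/m)\|v_t-v_{t-1}\|\le2$. Any stages after $i_{S-1}$ receive $\|x\|^2$.

With $\psi$ the indicator of the unit ball, every loss is 1-strongly convex and satisfies Assump. 2 with $L=4$. At the end of step $t$,
$$F_{i_t}(x)=\|x-v_t\|^2+\bar\varphi(x)+\psi(x)+\text{const},\qquad\bar\varphi=\frac1{i_t}\sum_{j\le N}\varphi_j .$$

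### D.2 Reduction to estimating tensor entries

Let $\nu(t)=\lfloor t/W\rfloor$. Call step $t$ *good* if $|v_t^0-o_{\nu(t)}^0|\le R/2$ and $\alpha_k(t)\ge B_kh/(8p)$ for every $k<J$. The first condition holds for at least half of the steps. Each of the others fails for at most a fraction $1/(4p)$. So at least $S/4$ steps are good, and the set of good steps is not random.

At a good step, $\|v_t-o_{\nu(t)}\|\le R/2+pWh=5R/8$, so the cutoff equals 1 near $v_t$. Since $v_t^J=0$, the vector $G=\nabla\bar\varphi(v_t)$ is supported on the coordinates $x^J$. On those coordinates,
$$G=\frac{\sigma_t}{i_t}\sum_{j\le N}X_j,\qquad X_j=\big(T_{j,\nu(t)}(\omega(t),l)\big)_{l\in[D]},\qquad\sigma_t=\gamma R\prod_{k<J}\alpha_k(t). \tag{6}$$
Here $T(\cdot)$ denotes an entry of $T$. By (5), $\sigma_t\gtrsim\gamma\,\Phi(a)$.

The unconstrained minimizer $x^*$ of $\|x-v_t\|^2+\bar\varphi(x)$ satisfies $2(v_t-x^*)=\nabla\bar\varphi(x^*)$. It lies within $1/4$ of $v_t$, and hence in the unit ball. Moreover, $2\|x^*-v_t\|\le\|G\|+\vartheta\|x^*-v_t\|$, so $\|x^*-v_t\|\le\|G\|$ and $\|2(v_t-x^*)-G\|\le\vartheta\|G\|$.

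The algorithm's output therefore defines an estimate $\hat G=2(v_t-x_{i_t})$ satisfying
$$\|\hat G-G\|\le\sqrt{8\Delta}+\vartheta\|G\|,\qquad\Delta=F_{i_t}(x_{i_t})-\min F_{i_t}. \tag{7}$$

### D.3 Most of the required entries remain unmeasured

A query of order $q$ to $f_j$, with $j\le N$, depends on at most one tensor $T_{j,\nu}$. Apart from known terms, its answer consists of at most $(p+1)d^q$ linear functionals of that tensor. These functionals are determined by the query point and order. Queries to later losses do not depend on the tensors.

Identify functionals with tensors through the Frobenius inner product. Let $V_{j,t}$ be the span of the functionals of $T_{j,\nu(t)}$ queried before $x_{i_t}$ is output. For a subspace $V$ and a multi-index $\mathbf i\in[D]^J$, let $\pi_V(\mathbf i)$ be the corresponding diagonal entry of the orthogonal projection onto $V$. These entries lie in $[0,1]$, are nondecreasing in $V$, and sum to $\dim V$.

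**Lemma 8 (Unmeasured entries).** *If the block indices are independent of the tensors and the algorithm's random seed, then some good step $t$ satisfies*
$$\frac1{ND}\sum_{j\le N}\sum_{l\in[D]}\mathbb E\,\pi_{V_{j,t}}(\omega(t),l)\le\frac18 .$$

**Proof.** Fix $j$ and $t$. For $k\in[J]$, let $u_k(V)$ be the average of $\pi_V$ over the $D^k$ multi-indices that agree with $\omega(t)$ in positions $k,\dots,J-1$. The quantity to be bounded is the average over $j$ of $\mathbb Eu_1(V_{j,t})$.

One query of order $q$ increases $u_k$ by at most
$$\min\Big\{1,\frac{(p+1)d^q}{D^k}\Big\}\le K\,d^{-(k-q)_+}\le\frac{Kc_q}{B_k}. \tag{8}$$
The last inequality uses $B_k\le b_k\le c_qd^{(k-q)_+}$.

Set $V^0=V_{j,t}$ and $V^J=\{0\}$. For $1\le k<J$, let $V^k$ be the span of the functionals of $T_{j,\nu(t)}$ queried before the level-$k$ block containing $t$ begins. These spaces decrease with $k$.

No loss preceding that block depends on its index $\omega_k(t)$. Thus $\omega_k(t)$ is uniform and independent of $(V^k,\omega_{k+1}(t),\dots,\omega_{J-1}(t))$, which gives $\mathbb Eu_k(V^k)=\mathbb Eu_{k+1}(V^k)$. Telescoping,
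$$\mathbb Eu_1(V^0)=\sum_{k=1}^J\mathbb E\big[u_k(V^{k-1})-u_k(V^k)\big].$$
By (8), the $k$-th difference is at most $K/B_k$ times the cost of the queries that enlarge $V^k$ to $V^{k-1}$.

Now sum over $j$ and $t$. For $k<J$, those queries occur within the level-$k$ block containing $t$, so each query is counted at most $B_k$ times. For $k=J$, a query to $T_{j,\nu}$ is counted only for the $W\le B_J$ steps with $\nu(t)=\nu$. The total is therefore at most $pKan$.

Since at least $S/4$ steps are good, one of them has average at most $4pKan/(NS)\le12pKa/S\le1/8$. ∎

### D.4 Deterministic algorithms

Run the algorithm with all tensors equal to zero. Lemma 8 provides a good step $t$, a realization of the block indices, and an $l\in[D]$ such that $\mathbf i=(\omega(t),l)$ satisfies $\sum_{j\le N}\pi_{V_{j,t}}(\mathbf i)\le N/8$.

Let $U_j$ be the projection of the coordinate tensor $e_{\mathbf i}$ onto $V_{j,t}^\perp$. Its Frobenius norm is at most 1, so $\|U_j\|\le1$. Also, $U_j(\mathbf i)=1-\pi_{V_{j,t}}(\mathbf i)$.

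Consider the two instances with $T_{j,\nu(t)}=U_j$ for all $j$ and with $T_{j,\nu(t)}=-U_j$ for all $j$, the other tensors being zero. Through stage $i_t$, both give the same answers as the zero instance, so they produce the same $\hat G$. Their vectors $G$ are negatives of each other, and (6) gives
$$\|G\|\ge\frac{7N}{8n}\,\sigma_t\ge\frac{\sigma_t}4 .$$
For one of the instances, $\|\hat G-G\|\ge\|G\|$. Then (7) yields $\Delta\ge\|G\|^2/32\gtrsim\Phi(a)^2$. ∎

### D.5 Randomized algorithms

**The prior.** Let the tensors $Z_{j,\nu}$ have independent standard Gaussian entries. The unit sphere of $\mathbb R^D$ has a $1/(2J)$-net of size at most $(4J+1)^D$, and $\|Z_{j,\nu}\|$ is at most twice its maximum absolute value on $J$-tuples from this net. Hence
$$\mathbb P\big(\|Z_{j,\nu}\|>\Lambda\sqrt D\big)\le2(4J+1)^{JD}e^{-\Lambda^2D/8}\le\tfrac14$$
for a large enough $\Lambda=\Lambda(p)$. Define
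$$T_{j,\nu}=\frac{Z_{j,\nu}}{\Lambda\sqrt D}\,\mathbf 1\big\{\|Z_{j,\nu}\|\le\Lambda\sqrt D\big\}.$$
Every realization is a valid instance. Fix the good step $t$ from Lemma 8. Given the block indices, the vectors $X_j$ in (6) are independent, centered, and of norm at most 1. Therefore
$$\mathbb E\|G\|^2\le N\sigma_t^2/i_t^2. \tag{9}$$

**Adding conditional variances.** Let $\mathcal H$ consist of the seed, all block indices, and all answers received before $x_{i_t}$ is output. It determines $\hat G$.

Given the seed and block indices, the families $(T_{j,\nu})_\nu$ are independent across $j$. Each query is determined by earlier answers, and its answer depends on at most one family. Conditioning on that answer therefore preserves independence. By induction over the at most $an$ queries, the $X_j$ are independent given $\mathcal H$. Thus
$$\mathbb E\|\hat G-G\|^2\ge\frac{\sigma_t^2}{i_t^2}\sum_{j\le N}\sum_{l\in[D]}\mathbb E\big(X_{j,l}-\mathbb E[X_{j,l}\mid\mathcal H]\big)^2. \tag{10}$$

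**One entry.** Fix $j,l$, and write $Z=Z_{j,\nu(t)}$ and $\mathbf i=(\omega(t),l)$. The prediction $Y=\Lambda\sqrt D\,\mathbb E[X_{j,l}\mid\mathcal H]$ is a measurable function of $\mathcal H$.

Consider an auxiliary run in which $T_{j,\nu(t)}$ is replaced by the untruncated tensor $Z/(\Lambda\sqrt D)$, with everything else unchanged. Let $V'$ be the resulting measurement space, and let $Y'$ be the same function evaluated on the auxiliary history. When $\|Z\|\le\Lambda\sqrt D$, the two runs coincide.

The auxiliary run makes finitely many adaptively chosen linear measurements of a standard Gaussian tensor. Condition on its history and on all other tensors. By successive Gaussian conditioning, the component of $Z$ orthogonal to $V'$ is still standard Gaussian. Hence $Z(\mathbf i)$ is conditionally Gaussian with variance $1-\pi_{V'}(\mathbf i)$, and
$$\mathbb P\Big(|Z(\mathbf i)-Y'|\le\tfrac18,\ \pi_{V'}(\mathbf i)\le\tfrac12\Big)\le\frac1{4\sqrt\pi}\le\frac16 .$$
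Exclude this event, the truncation event, and the event $\pi_{V_{j,t}}(\mathbf i)>1/2$. Markov's inequality for the last event gives
$$\mathbb P\Big(|X_{j,l}-\mathbb E[X_{j,l}\mid\mathcal H]|>\frac1{8\Lambda\sqrt D}\Big)\ge1-\frac16-\frac14-2\,\mathbb E\pi_{V_{j,t}}(\mathbf i).$$

**Conclusion.** By Lemma 8, these probabilities average to at least $1/3$ over $j$ and $l$. So (10) implies
$$\mathbb E\|\hat G-G\|^2\ge\frac{N\sigma_t^2}{192\,\Lambda^2i_t^2}.$$
Choose $\gamma$ so that $\vartheta\le1/(28\Lambda)$. Minkowski's inequality applied to (7), together with (9), yields
$$\sqrt{8\,\mathbb E\Delta}\ge\Big(\frac1{14\Lambda}-\vartheta\Big)\frac{\sqrt N\sigma_t}{i_t}\ge\frac{\sqrt N\,\sigma_t}{28\Lambda n}.$$
Thus $\mathbb E\Delta\gtrsim\Phi(a)^2/n$. This expectation averages over instances drawn independently of the algorithm's seed, so some fixed instance attains the bound. ∎

## E Proof of Corollary 6: Query complexity

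Because $1=b_1\le\dots\le b_p$, every $a\ge1$ satisfies
$$\Phi(a)=\min_{k\in[p]}\frac{b_1\cdots b_k}{a^k}.$$
Hence $\Phi(A)=\delta$. For $1\le\tau\le A$, (1) gives $\Phi(\tau A)\le\delta/\tau$ and $\Phi(A/\tau)\ge\tau\delta$.

Take $\tau$ to be a large constant, and then take $C$ large enough for both theorems to apply. By Thm. 3, budget $\tau A$ suffices for error $\epsilon$. By Thm. 5, budget $A/\tau$ does not. ∎
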